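\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\be}{\mathbf{E}}
\newcommand{\R}{\mathbb R}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cd}{\mathcal D}
\newcommand{\ck}{\mathcal K}
\newcommand{\cg}{\mathcal G}
\newcommand{\bd}{\bar\Delta}
\newcommand{\sa}{\mathsf A}
\newcommand{\sm}{\mathsf M}
\newcommand{\one}{\mathbf 1}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\smallskip\noindent{\bf Step #1:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

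\begin{document}

\begin{center}
{\Large\bf The overlap of the even $p$-spin model with external field}\\[1mm]
{\Large\bf at a discontinuous transition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Ising $p$-spin model with $p\ge4$ even and a field $h>0$. The central limit theorem for the overlap, known at very high temperature, is extended to the whole strictly replica symmetric phase. Our main result concerns nondegenerate discontinuous transition points at which the Almeida-Thouless condition holds strictly. At such a point, and in a window of width $N^{-1/2}$ around it, the overlaps still have a limit law on the scale $N^{-1/2}$, but this law is not Gaussian. It is obtained by conditioning an explicit Gaussian array to lie below a random threshold. We also prove that the high temperature regime ends at such a point when $h$ is small for a given $p$, and when $p$ is large for a given $h$.
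\end{abstract}

\section{Introduction}

For the Sherrington-Kirkpatrick (SK) model in an external field, the fluctuations of the overlap are by now known in the whole open high temperature region. They were shown to be Gaussian for small $\beta$ in \cite{GT1,Tbk}, and exponential inequalities under strict replica symmetry are given in \cite[Theorem 13.7.1]{Tbk}. Lopatto \cite{Lo} proved replica symmetry up to the Almeida-Thouless line, and Kusuoka and Nakajima \cite{KN} proved the central limit theorem under the strict Almeida-Thouless condition. At the continuous transition of the model without field, the limit law was found by Du and Huang \cite{DH}.

With interactions of higher order, the high temperature region may end at a discontinuous transition. This paper describes the overlap up to and at such a transition. Throughout, $p\ge4$ is even and $\beta,h>0$. On $\Sigma_N=\{-1,1\}^N$ we consider
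$$
-H_{N,\beta,h}(\si)=\beta\Big(\frac{p!}{2N^{p-1}}\Big)^{1/2}
\sum_{i_1<\dots<i_p}g_{i_1,\dots,i_p}\si_{i_1}\cdots\si_{i_p}+h\sum_{i\le N}\si_i,
$$
with independent standard Gaussian couplings. We write $Z_N$ for the partition function, $\la\cdot\ra$ for the Gibbs average over independent replicas $\si^1,\si^2,\dots$, and $\nu=\be\la\cdot\ra$. The overlap is $R(\si,\tau)=\si\cdot\tau/N$, and $R_{l,l'}=R(\si^l,\si^{l'})$. Let $\xi(x)=\beta^2x^p/2$ and let $Y$ be standard Gaussian. The replica symmetric equation and the strict Almeida-Thouless condition read
\begin{equation}\label{qq}
q=\be\tanh^2\big(h+\sqrt{\xi'(q)}\,Y\big),\qquad
\alpha:=\xi''(q)\,\be\cosh^{-4}\big(h+\sqrt{\xi'(q)}\,Y\big)<1 .
\end{equation}

Bardina, M\'arquez-Carreras, Rovira and Tindel \cite{BMRT} studied this model, for both parities of $p$, under the assumption $8p^2\beta^2e^{16\beta^2p}\le1/2$. They obtained exponential moments for $N(R_{1,2}-q)^2$, the free energy up to $O(1/N)$, and a central limit theorem for $R_{1,2}$. They also suggested that $\alpha<1$ delimits the high temperature region. There is, however, a second constraint. Let $f(u)/2$ be the derivative of the Parisi functional at $\delta_q$ in the direction of $\delta_u$, for $u>q$; it is written out in (\ref{deff}). Replica symmetry requires $f\ge0$ \cite[Theorem 2]{Ch}. The replica computation of \cite{OF} predicts that in a weak field $f$ touches zero at some $q_1>q$ while $\alpha$ is still smaller than one. For rigorous results of this kind at $h=0$, see \cite{Zh,MS}.

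We call $(\beta,h)$ \emph{subcritical} if $\alpha<1$ and $f>0$ on $(q,1]$. We call it \emph{critical} if $\alpha<1$, $f\ge0$, and $f$ has a single zero $q_1$ in $(q,1]$, with $f''(q_1)>0$. Our first result, Theorem \ref{tsub}, extends the three conclusions of \cite{BMRT} quoted above, with the same error terms, to every subcritical point.

The main result, Theorem \ref{tcrit}, is that at a critical point
$$
\big(\sqrt N(R_{l,l'}-q)\big)_{l<l'}\ \longrightarrow\ \big(U_{l,l'}+U_l+U_{l'}+U_0\big)_{l<l'}
$$
in law under $\nu$. The $U_{l,l'}$ are independent Gaussian variables, and $(U_0,V_0)$ is a Gaussian pair. Given this pair, the $(U_l,V_l)$, $l\ge1$, are independent Gaussian pairs \emph{conditioned on} $V_l+V_0\le0$. All the covariances are explicit. In a window of width $N^{-1/2}$ around the critical point, the same holds with $0$ replaced by another threshold. We deduce in Corollary \ref{cng} that the limit of $\sqrt N(R_{1,2}-q)$ is never Gaussian there, and that
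$$
\liminf_{N\to\infty}\sqrt N\,\nu\big((R_{1,2}-q)^2\big)>0 .
$$
Thus both the central limit theorem and the rate $1/N$ fail, although $\alpha<1$.

Finally, Theorem \ref{texist} shows that if $h$ is small for a given $p$, or $p$ is large for a given $h$, there is a $\beta_c$ such that $(\beta,h)$ is subcritical for all $\beta<\beta_c$ and critical for $\beta=\beta_c$. In these cases the law of the overlap is therefore determined on all of $(0,\beta_c]$.

The picture behind the main result is that $\sqrt N(V_l+V_0)$ is the logarithm of the Gibbs weight of the cluster of configurations having overlap close to $q_1$ with $\si^l$. A weight cannot exceed one, whence the conditioning, and the field correlates this weight with the overlaps. Without field, truncations of this nature are handled by the second moment method, as in \cite{Tp} and, for the critical random energy model, in \cite{BKL}. With a field the annealed and quenched free energies differ, so we truncate inside an interpolation instead. The weight of a cluster is measured through a noisy observation of a replica, and the key step is a monotonicity property of the truncated Gibbs measure (Proposition \ref{pmono}).

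Several of our tools are borrowed. The cavity computations follow \cite{Tbk,BMRT}. Lemma \ref{lfrac} is a variant of the Guerra-Talagrand bounds \cite{Gu,Tbk}, close to the bound of \cite{EK} on the Franz-Parisi potential \cite{FP}. The combination of these two tools that gives Theorem \ref{tsub} is the one used for the SK model in \cite{Tbk,KN}. Time dependent quadratic couplings come from \cite{GT2}, and Gaussian observations are the basis of stochastic localization \cite{El}. We do not treat odd $p$, the line $\alpha=1$, or points where $f$ has several or degenerate zeros in $(q,1]$. Nor do we prove an upper bound matching the last display.

Section 2 sets up the interpolations. Section 3 localizes the overlap, and Section 4 contains the central limit theorems. The main result is proved in Section 5. Section 6, completed by the Appendix, gives the existence of critical points. The letters $K$ and $c$ denote positive constants which do not depend on $N$ or on the interpolation parameters, and $N$ is always large enough.

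\section{The interpolation and cavity methods}

\subsection{Notations and definitions}

Put $\theta(u)=u\xi'(u)-\xi(u)$ and $\Delta_u(x)=\xi(x)-x\xi'(u)+\theta(u)$. Since $p$ is even, $0\le\Delta_u(x)\le K(x-u)^2$ on $[-1,1]^2$. For a solution $q$ of the equation in (\ref{qq}), let
$$
\gamma=\xi'(q),\qquad T=\tanh(h+\sqrt\gamma\,Y),\qquad \hat q=\be T^4,\qquad \Delta=\Delta_q .
$$
The \emph{one-site model} consists of a spin $\ep=\pm1$ with mean $T$ given $Y$, and of an observation $y=r\ep+\sqrt r\,Y'$, where $Y'$ is an independent standard Gaussian variable. Set
$$
w_r=\log(\cosh y+T\sinh y)-r/2,\qquad \psi(r)=\be w_r,\qquad \Gamma=2\psi'.
$$
The variable $x_r=h+\sqrt\gamma\,Y+y$ has the law at time $r$ of the diffusion $dx=\tanh x\,dr+dB$. It\^o's formula gives $\Gamma(r)=\be\tanh^2x_r$ and $\Gamma'(r)=\be\cosh^{-4}x_r\in(0,1]$. For $u\ge q$ define
\begin{equation}\label{deff}
f(u)=\theta(u)-\theta(q)-2\psi(\xi'(u)-\gamma),\qquad\text{so that}\quad
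f'(u)=\xi''(u)\big[u-\Gamma(\xi'(u)-\gamma)\big].
\end{equation}
Then $f(q)=f'(q)=0$, $f''(q)=\xi''(q)(1-\alpha)$ and $f'(1)>0$.

\begin{definition}
Suppose that $q$ satisfies (\ref{qq}). The point $(\beta,h)$ is subcritical if $f>0$ on $(q,1]$. It is critical if $f\ge0$ on $(q,1]$, $f$ has exactly one zero $q_1$ there, and $f''(q_1)>0$.
\end{definition}

At a critical point $q_1<1$ and $f'(q_1)=0$. The right side of the equation for $q$ has derivative $\xi''(q)(1-4q+3\hat q)\le\alpha<1$. Hence $q$, and the zero $q_1$ of $f'$, extend smoothly to nearby parameters. We work under one of two assumptions.
\begin{itemize}
\item[{\bf (S)}] The point $(\beta,h)$ is fixed and subcritical. We put $t_0=1$.
\item[{\bf (C)}] The parameters $(\beta_N,h_N)$ converge to a critical point, and $\sqrt Nf(q_1)/2\to S\in\R$. Here $\xi,q,q_1,f$ are evaluated at $(\beta_N,h_N)$. We put $t_0=1-N^{-1/50}$.
\end{itemize}
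A fixed critical point satisfies (C) with $S=0$. Under (C) we also use
$$
r_*=\xi'(q_1)-\gamma,\qquad \vartheta=\theta(q_1)-\theta(q),\qquad \bd=\Delta_{q_1},
$$
and the intervals $I_0,I_1$ of radius $(q_1-q)/4$ centered at $q,q_1$. Note that
\begin{equation}\label{q1}
\Gamma(r_*)=q_1,\qquad \xi''(q_1)\Gamma'(r_*)\le1-c,\qquad 2\psi(r_*)=\vartheta-f(q_1).
\end{equation}
Under (S) we let $I_1=\emptyset$. On $[q,1]$ we have
\begin{equation}\label{flow}
f(u)\ge c(u-q)^2\ \text{ under (S)},\qquad f(u)\ge c(u-q)^2(u-q_1)^2-KN^{-1/2}\ \text{ under (C)}.
\end{equation}

The limit laws involve the following constants. For $t\in[0,1]$ let $\kappa=t\xi''(q)$, $d=1-\kappa(1-4q+3\hat q)>0$, $\omega=2q+q^2-3\hat q$, and
\begin{equation}\label{abc}
A^2=\frac{1-2q+\hat q}{1-t\alpha},\qquad B^2=\frac{q-\hat q}{(1-t\alpha)d},\qquad C^2=2B^2-\frac{\omega}{d^2}.
\end{equation}
Under (C), let $w=w_{r_*}$, $\bar w=\be[w|Y]$, $b_1=\be[T\cov(\ep,w|Y)]$, $b_0=\cov(T^2,\bar w)$, and
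\begin{equation}\label{rv}
\begin{aligned}
\varrho_1&=\frac{b_1}d,& v_1&=\be\var(w|Y)-t\vartheta-\frac{2\kappa b_1^2}{d},\\
\varrho_0&=\frac{b_0}d+\frac{\kappa\omega b_1}{d^2},\qquad& v_0&=\var\bar w+\frac{\kappa b_1(b_1-2b_0)}{d}-\frac{\kappa^2\omega b_1^2}{d^2}.
\end{aligned}
\end{equation}
We have $b_1=\be[T(1-T^2)\operatorname{artanh}(T\tanh(r_*+\sqrt{r_*}Y'))]$. Given $T\ne0$, the integrand is an odd increasing function of a Gaussian variable with positive mean. Thus $\varrho_1>0$.

\subsection{Differentiation along the path}

Let $\mathcal H$ be the random part of $-H_{N,\beta,h}$. By Newton's identities its covariance is $N\xi(R)+\pi_N(R)$, where $\pi_N$ is a polynomial of degree at most $p$ with bounded coefficients. With an independent standard Gaussian vector $z$, put
$$
H_t(\si)=\sqrt t\,\mathcal H(\si)+\sqrt{(1-t)\gamma}\;z\cdot\si+h\sum_i\si_i .
$$
Let $Z=\sum_\si e^{H_t(\si)}$ and $G=e^{H_t}/Z$. Gaussian integration by parts gives
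\begin{equation}\label{free}
\be\log Z=N\be\log2\cosh(h+\sqrt\gamma Y)+\frac{Nt}2\Delta(1)-D(t)+O(1),\quad
D(t)=\frac N2\int_0^t\nu_s(\Delta(R_{1,2}))\,ds,
\end{equation}
where $\nu_t=\be\la\cdot\ra$ now refers to $H_t$.

We next add observations. For $r\ge0$, let $\be_y$ be the expectation in $y\sim N(0,r\,\mathrm{Id}_N)$, and set
$$
H^y(\si)=H_t(\si)+y\cdot\si-\frac{Nr}2,\qquad W(y)=\frac1Z\sum_\si e^{H^y(\si)},\qquad G^y=\frac{e^{H^y}}{ZW(y)}.
$$
A \emph{block} consists of a vector $y$ drawn with density $W$ with respect to $N(0,r\,\mathrm{Id}_N)$, and of replicas drawn independently from $G^y$. Each replica $\si$ of a block has law $G$, and given $\si$ we have $y=r\si+\sqrt r\,z'$ with $z'$ standard Gaussian. From now on $\la\cdot\ra$ averages over independent blocks. Unless otherwise stated, $\si^1,\si^2,\dots$ belong to distinct blocks, and $\bar R$ is the overlap of two replicas $\si,\tau$ of one block. Under (C) we take
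$$
r=(1-t)r_*+N^{-1/2},\qquad k_t=\tfrac12N(1-t)\vartheta+\tfrac12\sqrt Nq_1,\qquad
\ell=\frac{\log W(y)-k_t}{\sqrt N},
$$
and $\ell_l$ is the value of $\ell$ in the block of $\si^l$.

For a function $\phi$ on $[-1,1]$ and signed measures $\mu,\mu'$ on $\Sigma_N$, write $\phi(\mu,\mu')=\iint\phi(R)\,d\mu\,d\mu'$, identifying $\si$ with $\delta_\si$. If $\Phi$ is a function of $t$ and of the vector $(H(\si))_\si$, its gradient $\nabla\Phi=(\partial_\si\Phi)_\si$ is regarded as a signed measure. Up to an additive constant, the derivative of the covariance of $H_t$ is $\ck=N\Delta+\pi_N$. Define
$$
\cd=\partial_t+\frac12\sum_{\si,\tau}\ck(\si,\tau)\partial_\si\partial_\tau-\frac12\sum_\si\ck(\si,\si)\partial_\si .
$$
If $\Phi$ is unchanged when a constant is added to $H$, then $\sum_\si\partial_\si\Phi=0$, and so $\frac d{dt}\be\Phi=\be\cd\Phi$. We compute with three rules:
\begin{equation}\label{rules}
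\begin{gathered}
\cd e^{H(\si)}=0,\qquad
\cd\Psi(\Phi_1,\dots,\Phi_n)=\sum_i\Psi_i\,\cd\Phi_i+\frac12\sum_{i,j}\Psi_{ij}\,\ck(\nabla\Phi_i,\nabla\Phi_j),\\
\cd\,\be_y\Phi(H^y)=\be_y(\bar\cd\Phi)(H^y).
\end{gathered}
\end{equation}
Here $\Psi_i,\Psi_{ij}$ are partial derivatives, and $\bar\cd$ is defined like $\cd$ with the kernel
$$
\bar\ck=\ck-Nr_*R=N\bd-N\vartheta+\pi_N .
$$
The third rule is the heat equation in $r$.

More generally, let $I$ be a subinterval of $[-1,1]$ of positive length and let $b=b_t$ be a function on $I$. Let $W^b(\si,y)$ be the total mass of the measure
$$
\tau\mapsto Z^{-1}\one_I(R(\si,\tau))\exp\big(H^y(\tau)+Nb_t(R(\si,\tau))\big).
$$
Let $G^b$ be its normalization and $\ell^b=(\log W^b-k_t)/\sqrt N$. For $I=[-1,1]$ and $b=0$ we recover $G^y$ and $\ell$.

\begin{lemma}\label{lder}
Assume {\rm (C)}. Let $\phi$ have bounded first and second derivatives, and let $m(\si)=\be_ye^{H^y(\si)}\phi(\ell^b)$, so that $\sum_\si m(\si)=Z\la\phi(\ell^b)\ra$. Then, with $\dot b=\partial_tb$,
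\begin{align*}
\nabla m(\si)=\be_ye^{H^y(\si)}\Big[&\phi(\ell^b)\delta_\si+N^{-1/2}\phi'(\ell^b)(G^b-G)\Big],\\
\cd m(\si)=\be_ye^{H^y(\si)}\Big[&\sqrt N\phi'(\ell^b)\big\{(\dot b+\bd)(\si,G^b)-\tfrac12\bd(G^b,G^b)-\Delta(\si,G)+\tfrac12\Delta(G,G)\big\}\\
&+\tfrac12\phi''(\ell^b)\big\{\bd(G^b,G^b)-\vartheta-2\Delta(G^b,G)+\Delta(G,G)\big\}+O(N^{-1/2})\Big].
\end{align*}
\end{lemma}

\pf The function $L=\log(ZW^b)$ of $H^y$ satisfies $\nabla L=G^b$ and $\bar\cd L=N\dot b(\si,G^b)-\frac12\bar\ck(G^b,G^b)$. If $\log Z$ is frozen in $\ell^b$, then (\ref{rules}) gives for the second bracket
$$
N^{-1/2}\phi'\,\big\{\bar\cd L+\bar\ck(\si,G^b)-\dot k_t\big\}+(2N)^{-1}\phi''\,\bar\ck(G^b,G^b).
$$
The multiples of $N\vartheta$ in the braces cancel. The remaining terms come from the chain rule, with $\nabla\log Z=G$ and $\cd\log Z=-\frac12\ck(G,G)$.
\qed

\subsection{The cavity equations}

Consider symmetric arrays $\sa=(\sa_{l,l'})_{l\ne l'}$ which are invariant under permutations of the labels larger than $n$. They form a finite dimensional space. Put
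$$
\Sigma^{(m)}\sa=\sum_{l<l'\le n}\sa_{l,l'}-(n-m)\sum_{l\le n}\sa_{l,n+1}+\frac{(n-m)(n-m+1)}2\sa_{n+1,n+2}.
$$
This is the polynomial in $m$ that equals $\sum_{l<l'\le m}\sa_{l,l'}$ for $m\ge n$, so it is unchanged if $n$ is increased. For a function $F$ of $n$ replicas in distinct blocks, (\ref{rules}) gives $\cd\la F\ra=\Sigma^{(0)}\la F\ck(R_{l,l'})\ra$. For $n$ replicas in one block, it gives $\Sigma^{(1)}\la F\bar\ck(R_{l,l'})\ra$ plus finitely many terms $\la F\ck(R)\ra$, in which $R$ is an overlap between distinct blocks.

Let $\ep^1,\ep^2,\dots$ be one-site spins, independent given $Y$, and define
$$
(\sm\sa)_{l,l'}=\Sigma^{(0)}_{j,j'}\cov(\ep^l\ep^{l'},\ep^j\ep^{j'})\,\sa_{j,j'}.
$$
Define $\bar\sm$ in the same way, with $\Sigma^{(1)}$ and with spins of conditional mean $\tanh x_{r_*}$. For a finitely supported sequence $\lambda$ and array $\Theta$, write $[\lambda]_{l,l'}=\lambda_l+\lambda_{l'}$, $\lambda_+=\sum_l\lambda_l$, $\Theta_\bullet=(\sum_{l'}\Theta_{l,l'})_l$ and $\Theta_+=\sum_{l<l'}\Theta_{l,l'}$. Numbers are identified with constant arrays.

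\begin{lemma}\label{lalg}
The operator $1-\kappa\sm$ and, under {\rm (C)}, the operator $1-t\xi''(q_1)\bar\sm$ have inverses bounded uniformly in $t\in[0,1]$. Moreover
$$
(1-\kappa\sm)^{-1}\sm\Theta=A^2\Theta+B^2[\Theta_\bullet]+C^2\Theta_+,\qquad
(1-\kappa\sm)^{-1}(b_1[\lambda]+b_0\lambda_+)=\varrho_1[\lambda]+\varrho_0\lambda_+ .
$$
\end{lemma}

\pf Let $e_2=1-2q+\hat q$, $e_1=q-\hat q\ge0$ and $e_0=\hat q-q^2$. The covariance defining $\sm$ is
$$
e_2\one_{\{l,l'\}=\{j,j'\}}+e_1|\{l,l'\}\cap\{j,j'\}|+e_0 .
$$
With $\Sigma^{(m)}$ and $m\in\{0,1\}$, this gives
$$
\sm1=e_2+2(m-1)e_1,\qquad \sm[\lambda]=(e_2+(m-2)e_1)[\lambda]+(2e_1+(m-1)e_0)\lambda_+ .
$$
Modulo the span of $1$ and the $[\lambda]$, the operator is multiplication by $e_2$. So all its eigenvalues are real and at most $e_2$. For $\bar\sm$ the analogue of $e_2$ is $\Gamma'(r_*)$. Invertibility follows from (\ref{qq}) and (\ref{q1}). The two identities follow from the last display with $m=0$, together with $\sm\Theta=e_2\Theta+e_1[\Theta_\bullet]+e_0\Theta_+$.
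\qed

The part of $H_t$ containing $\si_N$ is $\si_N(h+\sqrt t\,\mathcal H'+\sqrt{(1-t)\gamma}\,z_N)$. The field $\mathcal H'$ is independent of the remaining disorder and has covariance $\xi'(R)+O(1/N)$. For $s\in[0,1]$, replace $t$ by $st$ in this part, and in the value of $r$ used for the last coordinate of $y$. Call $\nu_{t,s}$ the resulting average, so that $\nu_{t,1}=\nu_t$. The rules (\ref{rules}) apply to the derivative in $s$, with $\ck$ and $\bar\ck$ replaced by
\begin{equation}\label{cavk}
t\si_N\tau_N(\xi'(R)-\xi'(q))+O(1/N)\qquad\text{and}\qquad t\si_N\tau_N(\xi'(R)-\xi'(q_1))+O(1/N).
\end{equation}
These kernels are bounded. By Gronwall's lemma, $\nu_{t,s}(F)\le K\nu_t(F)$ for every $F\ge0$ depending on a fixed number of replicas. Under $\nu_{t,0}$ the last coordinates are independent of the others. They follow the one-site model, with a common $Y$ and, under (C), with $r=r_*+N^{-1/2}$.

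Write $\ep^l=\si^l_N$, $x_{l,l'}=R_{l,l'}-q$ and $x^-_{l,l'}=x_{l,l'}-(\ep^l\ep^{l'}-q)/N$. Let $\|x\|$ stand for $N^{-1/2}$ plus a sum of boundedly many terms $|R-q|$, each $R$ being an overlap between distinct blocks.

\begin{lemma}\label{lcav}
Let $t\in[0,1]$, let $F$ be a function of $(x_{l,l'})_{l<l'\le n}$, and let $F^-$ be its value at $x^-$. The array $\sa_{l,l'}=\nu_t(Fx_{l,l'})$ satisfies
$$
(\sa-\kappa\sm\sa)_{l,l'}=\nu_{t,0}\big((F-F^-)(\ep^l\ep^{l'}-q)\big)+O\Big(\nu_t\big(|F|\,\|x\|^2+|F-F^-|\,\|x\|\big)\Big).
$$
Under {\rm (C)} the same holds for replicas of one block, with $q,\kappa,\sm,x$ replaced by $q_1$, $t\xi''(q_1)$, $\bar\sm$, $\bar x=\bar R-q_1$, and with an additional error $O(\nu_t((|F|+|F^-|)\|x\|))$.
\end{lemma}

\pf By symmetry between sites, $\sa_{l,l'}=\nu_{t,1}(F(\ep^l\ep^{l'}-q))$. Expand to first order at $s=0$. Each derivative brings a factor (\ref{cavk}), so the remainder is $O(\nu_t(|F|\|x\|^2))$. The term of order zero is the one stated, because $\nu_{t,0}(F^-(\ep^l\ep^{l'}-q))=0$. Within the stated error, the term of order one is
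$$
\kappa\,\Sigma^{(0)}_{j,j'}\nu_{t,0}\big(F^-x^-_{j,j'}(\ep^l\ep^{l'}-q)\ep^j\ep^{j'}\big)
=\kappa\,\Sigma^{(0)}_{j,j'}\cov(\ep^l\ep^{l'},\ep^j\ep^{j'})\,\nu_{t,0}(F^-x^-_{j,j'}).
$$
An expansion of order zero replaces $\nu_{t,0}(F^-x^-_{j,j'})$ by $\sa_{j,j'}$, with the same error. The proof for one block is identical. The additional error accounts for the pairs in distinct blocks and for the shift of $r_*$ by $N^{-1/2}$.
\qed

\section{Localization of the overlap}

\subsection{Fractional moments}

Here $u$ ranges over the at most $N+1$ values of the overlap. Let $W_u(\si,y)$ be the contribution to $W(y)$ of the configurations $\tau$ with $R(\si,\tau)=u$. Put $J_t(u)=1$ under (S), and $J_t(u)=1-t+(u-q_1)^2$ under (C).

\begin{lemma}\label{lfrac}
For $t\in[0,1]$,
\begin{equation}\label{fa}
\be\log G^{\otimes2}(R=u)\le2D(t)-cN(u-q)^2J_t(u)^2+K\sqrt N.
\end{equation}
Under {\rm (C)} we also have, for $0<\delta\le1$,
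\begin{align}
\be\log\la W_u^\delta\ra&\le2D(t)+\delta k_t-c\delta N(u-q_1)^2(1-t+\one_{I_1}(u))+KN\delta^2+K\sqrt N,\label{fb}\\
\be\log\la W^{-\delta}\ra&\le D(t)-\delta k_t+KN\delta^2+K\sqrt N.\label{fc}
\end{align}
\end{lemma}

\pf We have $\la W^{-\delta}\ra=\be_yW^{1-\delta}$. Since $\Delta,\bd\ge0$, the rules (\ref{rules}) give
$$
\cd\log\be_yW^{1-\delta}\le\tfrac12\delta N\vartheta+\tfrac12N\Delta(G,G)+K .
$$
At $t=0$ the sites are independent, and the left side of (\ref{fc}) is at most $-\delta N\psi(r)+KN\delta^2$. With (\ref{q1}), this proves (\ref{fc}).

We prove the other two bounds together. For (\ref{fa}) take $r=0$, so that $\la W_u^\delta\ra\ge G^{\otimes2}(R=u)$, and put $q_*=q$. For (\ref{fb}) put $q_*=q_1$.

\step1 Let $\iota=\pm1$ be the sign of $u$, and set
$$
\hat u=\max(|u|,q),\qquad \check u=\iota\min(|u|,q),\qquad r'=t(\xi'(\hat u)-\gamma).
$$
Note that $\xi'(\check u)+\iota(\xi'(\hat u)-\gamma)=\xi'(u)$. Let $(z^1_i,z^2_i)$ be independent centered Gaussian pairs with variances $\gamma$ and covariance $\xi'(\check u)$. For $s\in[0,1]$ let $y'\sim N(0,(1-s)r'\,\mathrm{Id}_N)$. Define $H^1$ by replacing $\sqrt t\,\mathcal H(\si)$ in $H^y(\si)$ by
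$$
\sqrt{st}\,\mathcal H(\si)+\sqrt{(1-s)t}\;z^1\cdot\si+y'\cdot\si-N(1-s)r'/2 .
$$
Define $H^2$ likewise with $z^2$ and $\iota y'$, and let
$$
\Phi(s)=\be\log\be_{y,y'}\sum_\si e^{H^1(\si)}\Big(\sum_{\tau:R(\si,\tau)=u}e^{H^2(\tau)}\Big)^\delta .
$$
Integration by parts gives
\begin{align*}
\Phi'(s)=\frac{Nt}2\Big\{&(1+\delta)(\xi(1)-\gamma)-2\delta\theta(u)-\delta(1-\delta)[\Delta_{\hat u}-\theta(\hat u)]\\
&-[\Delta_q-\theta(q)]-2\delta[\Delta_{\check u}-\theta(\check u)]-\delta^2[\Delta_q-\theta(q)]\Big\}+O(1).
\end{align*}
Each $\Delta$ stands here for an average over an overlap. The first concerns two $\tau$'s attached to the same $(\si,y,y')$. The others concern the pairs $\si\si$, $\si\tau$ and $\tau\tau$ taken from two independent samples. Dropping these four nonnegative averages,
$$
\Phi'(s)\le\tfrac12Nt(1+\delta)\big[\Delta(1)-\delta(\theta(\hat u)-\theta(q))\big]+K .
$$
At $s=0$ we bound the constraint by $e^{a(\si\cdot\tau-Nu)}$, $a\in\R$, after which the sites factorize. By (\ref{free}),
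\begin{equation}\label{lam}
\begin{gathered}
\be\log\la W_u^\delta\ra\le2D(t)+N\Lambda(\delta)+K,\\
\Lambda(\delta)=\be\log\be[e^{\delta w'}|T_1,T_2]-\delta au-\tfrac12\delta(1+\delta)t(\theta(\hat u)-\theta(q)).
\end{gathered}
\end{equation}
Here $T_1,T_2$ are the hyperbolic tangents of two Gaussian variables with mean $h$, variance $\gamma$ and covariance $(1-t)\gamma+t\xi'(\check u)$. The spin $\ep$ has conditional mean $T_1$, the scalars $y,y'$ are observations of $\ep$ with parameters $r,r'$ and independent noises, and
$$
w'=\log\big(\cosh(y+\iota y'+a\ep)+T_2\sinh(y+\iota y'+a\ep)\big)-(r+r')/2 .
$$

\step2 We estimate $\Lambda'(0)$. At a cost $O(N^{-1/2})$ in $\Lambda$, we may take $r=(1-t)(\xi'(q_*)-\gamma)$. For $a=0$, $e^{w'}$ is a probability density with respect to the centered Gaussian law of $(y,y')$. The true conditional density is obtained by replacing $(T_2,\iota)$ by $(T_1,1)$. Hence $\be w'=\psi(r+r')-\mathsf H$ at $a=0$, where $\mathsf H\ge0$ is a mean relative entropy.

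Let $\zeta=\be\,\partial_aw'|_{a=0}-u$ and choose $a=-\zeta$. We have $\partial_a^2w'\le1$, and $\psi''\ge c$ on bounded sets. Also, $r+r'$ is a convex combination of $\xi'(q_*)-\gamma$ and $\xi'(\hat u)-\gamma$. Therefore
$$
\Lambda'(0)\le(1-t)\psi(\xi'(q_*)-\gamma)-\mathcal J,\qquad
\mathcal J=\tfrac t2f(\hat u)+ct(1-t)(\hat u-q_*)^2+\mathsf H+\tfrac12\zeta^2 .
$$
We claim that, up to $O(N^{-1/2})$,
\begin{equation}\label{jj}
\mathcal J\ge c(u-q)^2J_t(u)\ \text{ if }q_*=q,\qquad
\mathcal J\ge c(u-q_1)^2(1-t+\one_{I_1}(u))\ \text{ if }q_*=q_1 .
\end{equation}
There are four cases.
\begin{itemize}
\item If $u\ge q$, then $\zeta=\Gamma(r+r')-u=q_*-u+O(t|u-q_*|)$. This suffices for $t$ below a small constant. For the other $t$, use the first two terms of $\mathcal J$ and (\ref{flow}).
\item If $q_*=q$ and $|u|\le q$, then $\zeta=\be T_1T_2-u$. The derivative of $\be T_1T_2$ in the covariance is $\be(1-T_1^2)(1-T_2^2)\le\be(1-T^2)^2$, and $\xi''\le\xi''(q)$ on $[-q,q]$. So $\zeta\ge(1-\alpha)(q-u)$.
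\item If $q_*=q_1$ and $-(q+q_1)/2\le u\le q$, then $\zeta\ge c$ for small $t$. For the other $t$, the second term of $\mathcal J$ is at least $c(1-t)$.
\item If $u\le-(q+q_*)/2$, it is enough by compactness to see that $\mathsf H+\zeta^2$ does not vanish. If $r'>0$, then $\mathsf H=0$ would force $T_1=-T_2$ through the law of $y'$, whereas $\be T_1=\be T_2>0$. If $r'=0$, then either $t=0$ and $\zeta=q_*-u>0$, or $u=-q$ and the second case applies.
\end{itemize}

\step3 Since $\Lambda''\le K$, the bound (\ref{fb}) follows from (\ref{lam}), (\ref{jj}) and (\ref{q1}). For $r=0$ we have the better estimate $\Lambda''\le K(u-q)^2$. This is clear for $u\le-q$. For $|u|\le q$ it holds because $|w'|\le|a|\le K|u-q|$. For $u\ge q$, the first term of $\Lambda$ is smooth in $(\delta,r',a)$, and its expansion to first order in $(r',a)$ is $\delta(1+\delta)qr'/2+\delta qa$. Thus
$$
\Lambda''=qr'-t(\theta(u)-\theta(q))+O(r'^2+a^2)=O((u-q)^2).
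$$
Taking for $\delta$ a small multiple of $J_t(u)$ gives (\ref{fa}).
\qed

\subsection{Self averaging}

\begin{proposition}\label{ploc}
Fix $\eta>0$; the constants may depend on $\eta$. Under {\rm (S)}, $\nu_t(|R_{1,2}-q|>\eta)\le e^{-cN}$ for $t\le1$. Under {\rm (C)} the following hold.
\begin{enumerate}
\item[(i)] For $t\le1$, with probability at least $1-e^{-cN}$, we have $G^{\otimes2}(\operatorname{dist}(R,\{q,q_1\})>\eta)\le e^{-cN}$.
\item[(ii)] For $t\le t_0$, $\ \nu_t(|R_{1,2}-q|>\eta)+\nu_t(|\bar R-q_1|>\eta)\le\exp(-cN^{0.92})$.
\item[(iii)] For $t\le t_0$, outside an event of $\nu_t$-probability at most $\exp(-cN^{1/5})$,
\begin{align*}
G^{\otimes2}(R=u)&\le\exp(2N^{4/5}-cN(u-q)^2)&&\text{for }u\in I_0,\\
G^y(R(\si,\cdot)=u)&\le\exp(2N^{4/5}-cN(u-q_1)^2)&&\text{for }u\in I_1 .
\end{align*}
\end{enumerate}
\end{proposition}

\pf The three logarithms in Lemma \ref{lfrac} are $K\sqrt N$-Lipschitz functions of the Gaussian disorder. So each exceeds its mean by $\mathsf x$ with probability at most $e^{-c\mathsf x^2/N}$. Take first $\mathsf x=N^{0.55}$ in (\ref{fa}), for all $u$. We get
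$$
N\nu_t\big((R_{1,2}-q)^2\one_{R_{1,2}\notin I_1}\big)\le K(D(t)+N^{0.55}).
$$
If $t\le t_0$ and $D(t)\le N^{2/3}$, we also get $\nu_t(R_{1,2}\in I_1)\le1/N$, since $NJ_t^2\ge N^{0.96}$. Thus $D'\le K(D+N^{0.55})$ as long as these two conditions hold. By Gronwall's lemma and continuity, $D\le KN^{0.55}$ on $[0,t_0]$. As $D'\le KN$, it follows that $D(1)=o(N)$. Every assertion about $R_{1,2}$ and $G^{\otimes2}$ now follows from (\ref{fa}), with $\mathsf x=cN$, $cN^{0.96}$ or $N^{4/5}$.

Let $t\le t_0$ and $N^{-1/5}\le a\le1$. Apply (\ref{fb}) and (\ref{fc}) with $\delta$ a small multiple of $a$, then concentration with $\mathsf x=\delta Na/4$, and then Markov's inequality. Outside an event of $\nu_t$-probability at most $e^{-cNa^4}$, we obtain for all $u$
$$
\log W\ge k_t-Na,\qquad \log W_u\le k_t+Na-cN(u-q_1)^2(1-t+\one_{I_1}(u)).
$$
Since $G^y(R(\si,\cdot)=u)=W_u/W$, we conclude by taking for $a$ a small multiple of $N^{-1/50}$ in (ii), and $a=N^{-1/5}$ in (iii).
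\qed

\subsection{Exponential moments}

\begin{proposition}\label{pmom}
Let $t\le t_0$. Under {\rm (S)}, $\nu_t(x_{1,2}^{2k})\le(Kk/N)^k$ for all $k\ge1$. Under {\rm (C)}, this bound holds for $x_{1,2}$ and for $\bar x$ when $k\le N^{0.9}$.
\end{proposition}

\pf Let $a=\nu_t(x_{1,2}^{2k})^{1/2k}$. We may assume that $a^2\ge k/N$ and that $k\le c'N$, with $c'$ small. Then $(a+2/N)^{2k}\le Ka^{2k}$. Apply Lemmas \ref{lcav} and \ref{lalg} to $F=x_{1,2}^{2k-1}$, for which $|F-F^-|\le(4k/N)(|x_{1,2}|+2/N)^{2k-2}$. By H\"older's inequality,
$$
a^{2k}\le\frac{Kk}Na^{2k-2}+K\nu_t(|x_{1,2}|^{2k+1})
\le\frac{Kk}Na^{2k-2}+K\eta a^{2k}+K4^k\nu_t(|x_{1,2}|>\eta).
$$
Choose $\eta$ with $K\eta\le1/2$. By Proposition \ref{ploc}, the last term is at most $(Kk/N)^k$ in the ranges considered. Hence $a^2\le Kk/N$. For $\bar x$ the argument is the same. The additional error in Lemma \ref{lcav} is at most $Ka^{2k-1}\sqrt{k/N}$, by the bound just proved.
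\qed

\section{Central limit theorems}

Put $X_{l,l'}=\sqrt N(R_{l,l'}-q)$. Both results of this section come from the following approximate integration by parts formula.

\begin{proposition}\label{pstein}
Let $F$ be a smooth function of $(X_{l,l'})_{l<l'\le n}$ and, under {\rm (C)}, of $(\ell_l)_{l\le n}$. Suppose that $F$ and its first two derivatives are bounded by a polynomial in the $X_{l,l'}$. Set $\Theta_{l,l'}=\nu_t(\partial F/\partial X_{l,l'})$ and $\lambda_l=\nu_t(\partial F/\partial\ell_l)$. Then, uniformly in $t\le t_0$,
$$
\nu_t(X_{l,l'}F)=\big(A^2\Theta+B^2[\Theta_\bullet]+C^2\Theta_++\varrho_1[\lambda]+\varrho_0\lambda_+\big)_{l,l'}+O(N^{-1/2}).
$$
Under {\rm (S)} the terms in $\lambda$ are absent.
\end{proposition}

\pf We repeat the proof of Lemma \ref{lcav}. Under $\nu_{t,s}$ the $\ell_l$ are computed in the interpolated system, with the same $k_t$. When a derivative in $s$ acts on some $\ell_l$, it produces a factor $N^{-1/2}$ and one of the kernels (\ref{cavk}), as in Lemma \ref{lder}. By Proposition \ref{pmom}, all such terms are $O(1/N)$.

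At $s=0$ we have $\ell_l=\ell_l^-+w^l/\sqrt N$. Here $\ell_l^-$ does not involve the last coordinate, and the $(\ep^l,w^l)$ are copies of $(\ep,w_{r_*+N^{-1/2}})$, independent given $Y$. Let $F^-$ be the value of $F$ at $(\sqrt Nx^-,\ell^-)$. Up to $O(N^{-1/2})$, we have $\cov(\ep^l\ep^{l'},w^j)=b_1\one_{j\in\{l,l'\}}+b_0$, and the $\nu_{t,0}$-means of the first derivatives of $F^-$ equal $\Theta$ and $\lambda$. Taylor's formula thus gives
$$
\sqrt N\nu_{t,0}\big((F-F^-)(\ep^l\ep^{l'}-q)\big)=\big(\sm\Theta+b_1[\lambda]+b_0\lambda_+\big)_{l,l'}+O(N^{-1/2}).
$$
The other errors in Lemma \ref{lcav} are $O(1/N)$, and Lemma \ref{lalg} ends the proof.
\qed

\begin{theorem}\label{tsub}
Let $p\ge4$ be even, $h>0$, and $(\beta,h)$ subcritical. Then $\nu(\exp(cN(R_{1,2}-q)^2))\le K$, and
$$
\Big|\frac1N\be\log Z_N-\frac{\beta^2}4\big(1-pq^{p-1}+(p-1)q^p\big)-\be\log2\cosh(h+\sqrt\gamma\,Y)\Big|\le\frac KN .
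$$
For every $k\ge1$, with the constants (\ref{abc}) at $t=1$,
$$
\Big|\nu\big((R_{1,2}-q)^k\big)-\be[Y^k]\Big(\frac{A^2+2B^2+C^2}N\Big)^{k/2}\Big|\le\frac{K(k)}{N^{(k+1)/2}} .
$$
\end{theorem}

\pf Proposition \ref{pmom} gives the exponential moment and $D(1)\le K$, so the second claim follows from (\ref{free}). Proposition \ref{pstein} with $F=X_{1,2}^{k-1}$ gives
$$
\nu(X_{1,2}^k)=(k-1)(A^2+2B^2+C^2)\,\nu(X_{1,2}^{k-2})+O(N^{-1/2}),
$$
the first term being absent for $k=1$. We conclude by induction.
\qed

Under (C), evaluate (\ref{abc}) and (\ref{rv}) at the limiting critical point and at $t=1$. Consider independent centered Gaussian variables $U_{l,l'}$, $1\le l<l'$, and pairs $(U_l,V_l)$, $l\ge0$, with
\begin{equation}\label{gauss}
\var U_{l,l'}=A^2,\qquad
(U_l,V_l)\sim N\Big(0,\begin{pmatrix}B^2&\varrho_1\\\varrho_1&v_1\end{pmatrix}\Big)\ (l\ge1),\qquad
(U_0,V_0)\sim N\Big(0,\begin{pmatrix}C^2&\varrho_0\\\varrho_0&v_0\end{pmatrix}\Big).
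\end{equation}

\begin{proposition}\label{pjoint}
Assume {\rm (C)}. The two matrices in (\ref{gauss}) are positive semidefinite, and $v_1>0$. Under $\nu_{t_0}$, the finite dimensional distributions of $(X_{l,l'},\ell_l)$ converge to those of $(U_{l,l'}+U_l+U_{l'}+U_0,\ V_l+V_0-S)$.
\end{proposition}

\pf Let $F=\exp(i\sum_{l\le n}\lambda_l\ell_l)$, so that $\la F\ra=\prod_l\la e^{i\lambda_l\ell}\ra$. Apply Lemma \ref{lder} to each factor, and then (\ref{rules}). By Proposition \ref{pmom}, uniformly in $t\le t_0$,
$$
\frac d{dt}\nu_t(F)=\frac\vartheta2\sum_l\lambda_l^2\,\nu_t(F)+\Sigma^{(0)}\nu_t\big(F\ck(R_{l,l'})\big)+O(N^{-1/2}).
$$
With the same error we may replace $\ck(R_{l,l'})$ by $\xi''(q)X_{l,l'}^2/2+\pi_N(q)$. Two applications of Proposition \ref{pstein} give
$$
\nu_t(FX_{l,l'}^2)=\Big(A^2+2B^2+C^2-\big(\varrho_1(\lambda_l+\lambda_{l'})+\varrho_0\lambda_+\big)^2\Big)\nu_t(F)+O(N^{-1/2}).
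$$
The sum $\Sigma^{(0)}$ annihilates constants, and it maps the last square to $-2\varrho_1^2\sum\lambda_l^2+(\varrho_1^2-2\varrho_0\varrho_1)\lambda_+^2$. On the other hand, $\partial_\kappa(\kappa/d)=d^{-2}$, so (\ref{rv}) gives $\dot v_1=-\vartheta-2\xi''(q)\varrho_1^2$ and $\dot v_0=\xi''(q)(\varrho_1^2-2\varrho_0\varrho_1)$. Therefore
$$
\frac d{dt}\nu_t(F)=-\frac12\Big(\dot v_1\sum_l\lambda_l^2+\dot v_0\lambda_+^2\Big)\nu_t(F)+O(N^{-1/2}).
$$
At $t=0$ the vector $(\ell_l)$ is a normalized sum of $N$ i.i.d.\ vectors, and $\nu_0(\ell)\to-S$ by (\ref{q1}). The classical central limit theorem provides the initial condition. Integrating up to $t_0$ gives the stated limit for $(\ell_l)$.

Now apply Proposition \ref{pstein} to $F\exp(is\sum_{l<l'}\Theta_{l,l'}X_{l,l'})$. This gives a linear differential equation in $s\in[0,1]$ for the mean of this function, with error $O(N^{-1/2})$. Its solution shows that the joint limit is Gaussian, with
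$$
\cov(X_{l,l'},X_{j,j'})=A^2\one_{\{l,l'\}=\{j,j'\}}+B^2|\{l,l'\}\cap\{j,j'\}|+C^2,\qquad
\cov(X_{l,l'},\ell_j)=\varrho_1\one_{j\in\{l,l'\}}+\varrho_0 .
$$
In the limit array, averaging over all labels yields a pair with the second covariance matrix in (\ref{gauss}). Averaging $(X_{l,l'},\ell_l)$ over $l'$ only, and subtracting this pair, yields the first one. So both matrices are positive semidefinite. Finally $B^2v_1\ge\varrho_1^2>0$.
\qed

\section{The limit law at a critical point}

The aim of this section is to prove the following two statements.

\begin{theorem}\label{tcrit}
Let $p\ge4$ be even. Let $(\beta_N,h_N)$ converge to a critical point with $h>0$, and suppose that $\sqrt Nf(q_1)/2\to S\in\R$, where $q,q_1,f$ are evaluated at $(\beta_N,h_N)$. Let $\be_0$ and $\mathbf P_0$ denote conditioning on $(U_0,V_0)$ in (\ref{gauss}). Then, for every $n\ge2$ and every bounded continuous $\vp$,
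$$
\lim_{N\to\infty}\nu\Big(\vp\big((\sqrt N(R_{l,l'}-q))_{l<l'\le n}\big)\Big)
=\be\,\frac{\be_0\Big[\vp\big((U_{l,l'}+U_l+U_{l'}+U_0)_{l<l'\le n}\big)\prod_{l=1}^n\one_{V_l+V_0\le S}\Big]}{\mathbf P_0(V_1+V_0\le S)^n}.
$$
\end{theorem}

\begin{corollary}\label{cng}
Under the same assumptions, the limit law of $\sqrt N(R_{1,2}-q)$ is not Gaussian, and $\liminf_N\sqrt N\,\nu((R_{1,2}-q)^2)>0$.
\end{corollary}

We have to pass from $t_0$ to $1$. In this range $\sqrt N\le Nr=o(N)$. Fix $\delta>0$ with $8\delta<\lim(q_1-q)$, and then a constant $\eta>0$, small in terms of $\delta$ and of the critical point. Let $\mathcal E$ be the event of Proposition \ref{ploc}(i), and write $c_0$ for the constant appearing there.

\subsection{The weight of a cluster}

The next lemma relates $\ell$ to the Gibbs measure. In particular, a replica with $\ell\le-\delta$ lies in a very light cluster, and at $t=1$ the variable $\ell$ is essentially nonpositive.

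\begin{lemma}\label{lw}
Let $t\in[t_0,1]$. On $\mathcal E$ we have
\begin{equation}\label{wab}
\big\la\one_{\ell\ge-2\delta}\,\one_{\bar R\notin I_1}\big\ra\le e^{-c\sqrt N},\qquad
\big\la\one_{\ell_1\le-\delta}\,\one_{|R_{1,2}-q|>\eta}\big\ra\le e^{-c\sqrt N}.
\end{equation}
Moreover $\nu_1(\ell>\delta)\to0$.
\end{lemma}

\pf Let $\pi\le e^{c_0N/4}G$ be a probability measure. The derivative in $s$ of $\be_{z'}\log\int e^{\sqrt sz'\cdot\tau}d\pi$ is $N/2$ times one minus the mean overlap under the tilted measure. If $s\le r$ and $\|z'\|_1\le N$, the tilt has density $e^{o(N)}$. On $\mathcal E$ the mean overlap therefore lies in $[q-2\eta,q_1+2\eta]$. The logarithm is $\sqrt{Nr}$-Lipschitz in $z'$. So, with probability at least $1-e^{-c\sqrt N}$ in $z'$,
\begin{equation}\label{tool}
\frac{Nr}2(1-q_1-4\eta)\le\log\int e^{\sqrt rz'\cdot\tau}\pi(d\tau)\le\frac{Nr}2(1-q+4\eta).
\end{equation}
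We use this with $y=r\si+\sqrt rz'$, together with the identities
\begin{equation}\label{kid}
2k_t=Nrq+N(1-t)\bd(q)+\sqrt N(q_1-q)=Nrq_1-N(1-t)\Delta(q_1).
\end{equation}

By (\ref{tool}) with $\pi=G$, the $\tau$ with $|R(\si,\tau)-q|\le\eta$ contribute at most $e^{Nr(q/2+3\eta)}$ to $W$. By Markov's inequality, those with $\operatorname{dist}(R(\si,\tau),\{q,q_1\})>\eta$ contribute at most $e^{\|y\|_1-c_0N/2}\le1$, outside an event of probability $e^{-cN}$. If $\ell\ge-2\delta$, then (\ref{kid}) gives $W\ge e^{Nr(q/2+c)}$, with $c$ independent of $\eta$. This proves the first bound in (\ref{wab}).

For the second one, let $\mathsf w=G(|R(\si,\cdot)-q_1|\le\eta)$. If $\mathsf w\ge e^{-c_0N/4}$, apply (\ref{tool}) to $G$ conditioned on this set. We get $\log W\ge\log\mathsf w+Nr(q_1/2-3\eta)$. If moreover $\ell\le-\delta$, then by (\ref{kid})
$$
\log\mathsf w\le-\delta\sqrt N-\tfrac12N(1-t)\Delta(q_1)+3\eta Nr\le-\tfrac12\delta\sqrt N .
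$$
Together with the definition of $\mathcal E$, this proves the second bound.

Finally let $t=1$, so that $r=N^{-1/2}$. Write $y=y_r$, where $y_s=s\si+B_s$ and $B$ is a Brownian motion. Let $\mathbf m_s$ be the barycenter of $G^{y_s}$. By It\^o's formula,
$$
\log W=\int_0^r\mathbf m_s\cdot d\tilde B_s+\frac12\int_0^r|\mathbf m_s|^2ds,
$$
where $d\tilde B_s=dy_s-\mathbf m_sds$ is the innovation Brownian motion. The first integral has variance at most $\sqrt N$. The quantity $|\mathbf m_s|^2/N$ is the mean overlap under $G^{y_s}$. On $\mathcal E$ it is at most $q_1+2\eta$ whenever $\|y_s\|_1\le c_0N/8$. Hence $\ell\le\eta+o(1)$ in probability.
\qed

\subsection{The truncated Gibbs measure}

Choose smooth functions $\chi,\chi_0:\R\to[0,1]$ as follows. The function $\chi$ equals $1$ on $(-\infty,-2\delta]$ and $0$ on $[-\delta,\infty)$. The function $\chi_0$ is supported in $[-2\delta,2\delta]$, and $\chi+\chi_0=1$ on $(-\infty,\delta]$. Define
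$$
Z^\chi=Z\la\chi(\ell)\ra,\qquad G^\chi=\la\chi(\ell)\delta_\si\ra/\la\chi(\ell)\ra .
$$
Since $\chi(\ell)=1$ for $\|y\|_1\le1$, the denominator is bounded below for each fixed $N$.

Three auxiliary partition functions will control the errors. Let $\lambda_t=N^{-1/100}+N^{1/100}(1-t)$, so that $N^{-1/100}\le\lambda_t\le2N^{-1/100}$ on $[t_0,1]$. Write $\ell^+,G^+$ for $\ell^b,G^b$ when $I=I_1$ and $b_t=\lambda_t\bd$. Fix a smooth $g$ with $g=1$ on $(-\infty,0]$, $g(x)\ge x$, $0\le g'\le1$ and $g''$ bounded. Put
$$
Q_0=Z\la\chi_0(\ell)\ra,\qquad Q_1=Z^2\big\la e^{\lambda_tN\Delta(R_{1,2})}\one_{I_0}(R_{1,2})\big\ra,\qquad Q_2=Z\la g(\ell^+)\ra,
$$
$$
\Xi=\frac{Q_0}{Z^\chi}+\frac1{\log N}\Big(\frac{Q_1}{(Z^\chi)^2}+\frac{Q_2}{Z^\chi}\Big).
$$

\begin{lemma}\label{ltight}
At $t=t_0$, the variables $Q_1/Z^2$ and $Q_2/Z$ are tight.
\end{lemma}

\pf By Proposition \ref{pmom}, $\nu_{t_0}(Nx_{1,2}^2\ge a)\le Ke^{-ca}$ for $a\le N^{5/6}$. Since $\lambda_{t_0}\to0$, the contribution of $\{x_{1,2}^2\le N^{-1/6}\}$ to $Q_1/Z^2$ has bounded mean. The remaining contribution is at most $1$ outside the event of Proposition \ref{ploc}(iii).

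The same argument with $\bar x$ applies to $e^{\sqrt N(\ell^+-\ell)}$, which is the $G^y$-integral of $e^{\lambda_{t_0}N\bd}\one_{I_1}$ at $R(\si,\cdot)$. This variable never exceeds $e^{KN}$, so $\nu_{t_0}(\max(\ell^+-\ell,0))\to0$. It remains to show that $\la g(\ell)\ra$ is tight. By Lemma \ref{lder} and $g\ge1\ge g'\ge0$, the gradient of $Z\la g(\ell)\ra$ is a positive measure. Hence
$$
\cd\log\la g(\ell)\ra\le K\big(1+\sqrt N\la\bd(\bar R)\ra+N\Delta(G,G)\big),
$$
and the right side has bounded mean for $t\le t_0$. As $\nu_0(g(\ell))\le K$, we get $\be\log\la g(\ell)\ra\le K$ at $t_0$. This suffices, because $g\ge1$.
\qed

\begin{proposition}\label{pmono}
Let $\vp:\Sigma_N^n\to[1,2]$ and $F=\int\vp\,d(G^\chi)^{\otimes n}$. Then
$$
\be[Fe^{-\Xi}]\big|_{t=1}\ge\be[Fe^{-\Xi}]\big|_{t=t_0}-o(1).
$$
\end{proposition}

\pf In this proof $P$ denotes a quantity of the form $K((1+\Xi)\log N)^K$. Since $Q_2\ge Z\ge Z^\chi$, the ratios $Z/Z^\chi$, $Q_1/Z^2$ and $Q_2/Z$ are at most $P$.

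\step1 We compute the derivative. Introduce the positive measure
$$
\mu=\frac Z{Z^\chi}\la\chi_0(\ell)\delta_\si\ra+\frac1{\log N}\Big(\frac{\nabla Q_1}{(Z^\chi)^2}+\frac Z{Z^\chi}\big\la g(\ell^+)\delta_\si+N^{-1/2}g'(\ell^+)G^+\big\ra\Big).
$$
Its mass is at most $P$, and we have $G^\chi\le PG$ and $G\le P\mu$. Set also
\begin{gather*}
\cg_1=N\big\la\Delta(R_{1,2})e^{\lambda_tN\Delta(R_{1,2})}\one_{I_0}(R_{1,2})\big\ra,\qquad
\cg_2=\sqrt N\big\la g'(\ell^+)\bd(\si,G^+)\big\ra,\\
\mathcal B=\sqrt N\big\la\one_{|\ell|\le2\delta}\,\bd(\bar R)\big\ra .
\end{gather*}
Let $m(\si)=Z^\chi G^\chi(\si)$. We use Lemma \ref{lder}, the identity $\la G^y\ra=G$, and the exchangeability of the replicas of a block given $y$. They give
\begin{gather*}
\sum_\si|\nabla m(\si)|\le Z^\chi G^\chi+KN^{-1/2}ZG,\qquad
\sum_\si|\cd m(\si)|+|\cd Q_0|\le KZ\big(1+\mathcal B+\sqrt N\Delta(G,G)\big),\\
\cd Q_1\le(\dot\lambda_t+1)Z^2\cg_1+KQ_1,\qquad
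\cd Q_2\le(\dot\lambda_t+1)Z\cg_2+KZ\big(1+\sqrt N\Delta(G,G)\big).
\end{gather*}
Now $F$ is a function of the vector $m$. Its partial derivatives of order $j=1,2$ are bounded by $K(Z^\chi)^{-j}$. Therefore, as measures,
$$
|\nabla F|+|\nabla\Xi-\mu|\le P\big(G^\chi+N^{-1/2}G\big).
$$
By (\ref{rules}),
$$
\cd(Fe^{-\Xi})=e^{-\Xi}\big[\cd F-\ck(\nabla F,\nabla\Xi)-F\,\cd\Xi+\tfrac12F\,\ck(\nabla\Xi,\nabla\Xi)\big].
$$
Expand $\cd F$ and $\cd\Xi$ by the chain rule. Apart from $\frac12F\ck(\mu,\mu)$, every term containing $\ck$ pairs a measure dominated by $P\mu$ with one dominated by $P(G^\chi+N^{-1/2}G)$. Since $F\ge1$ and $\dot\lambda_t=-N^{1/100}$, we obtain
\begin{equation}\label{main}
\cd(Fe^{-\Xi})\ge e^{-\Xi}\Big[\Big(\frac N2-P\sqrt N\Big)\Delta(\mu,\mu)+N^{1/200}(\cg_1+\cg_2)-P\big(1+\mathcal B+N\Delta(\mu,G^\chi)\big)\Big].
\end{equation}
The bracket is always at least $-PN$. Hence the complement of $\mathcal E\cap\{\Xi\le\log^2N\}$ contributes at least $-o(1)$ to the expectation. From now on we work on this event, where $P\le(\log N)^K$.

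\step2 We bound $\mathcal B$. By (\ref{wab}), the part with $\bar R\notin I_1$ is $o(1)$. If $\ell\ge-2\delta$, Jensen's inequality gives
$$
\lambda_tN(\bd\one_{I_1})(\si,G^y)\le\log\big(1+e^{\sqrt N(\ell^+-\ell)}\big)\le K\sqrt Ng(\ell^+).
$$
Thus $\mathcal B\le PN^{1/100}$.

\step3 We show that $(\mu\otimes G^\chi)(R\notin I_0)\le1/N$. If $g'(\ell^+)\ne0$, then $\ell^+\ge0$, so that $G^+\le\exp(\|y\|_1+K\lambda_tN)G$. Moreover $g(\ell^+)\le KN+\|y\|_1$, and the mean of $e^{\|y\|_1}$ given $\si$ is $e^{o(N)}$. It follows that $\mu\le e^{o(N)}G$. So the overlaps at distance more than $\eta$ from $\{q,q_1\}$ have mass at most $e^{-cN}$ under $\mu\otimes\mu$ and under $\mu\otimes G^\chi$.

For the overlaps near $q_1$ we use that the kernel $R^k$ is positive semidefinite. For even $k$, the Cauchy-Schwarz inequality and the second bound in (\ref{wab}) give
\begin{align*}
(q_1-\eta)^{2k}\,(\mu\otimes G^\chi)(|R-q_1|\le\eta)^2
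&\le\iint R^kd\mu\,d\mu\ \iint R^kdG^\chi dG^\chi\\
&\le P\big((q_1+\eta)^k+e^{-cN}\big)\big((q+\eta)^k+e^{-c\sqrt N}\big).
\end{align*}
For small $\eta$ we have $(q_1+\eta)(q+\eta)<(q_1-\eta)^2$. The claim follows by taking for $k$ a large multiple of $\log N$.

\step4 We bound the part of $N\Delta(\mu,G^\chi)$ with $R\in I_0$. Let $\rho\ge0$ be a function of some replicas and observations, and let $\si$ be one of these replicas. Young's inequality $\rho a\le\rho\log\rho+e^a$ gives
$$
\lambda_tN(\Delta\one_{I_0})\big(\la\rho\,\delta_\si\ra,G\big)\le\la\rho\log\rho\ra+1+Q_1/Z^2 .
$$
The measure $\mu$ is a combination of four measures of this form. The first three have coefficients at most $P$, and correspond to
$$
\rho=\chi_0(\ell),\qquad\rho=e^{\lambda_tN\Delta(R_{1,2})}\one_{I_0}(R_{1,2}),\qquad\rho=g(\ell^+).
$$
For them $\la\rho\log\rho\ra$ is at most $0$, $\lambda_t\cg_1$ and $P$, respectively. The fourth has coefficient at most $PN^{-1/2}$. It is $\la\rho\,\delta_\tau\ra$, where $\tau$ is a second replica in the block of $\si$, and
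$$
\rho=g'(\ell^+)\exp\big(\lambda_tN\bd(\bar R)+\sqrt N(\ell-\ell^+)\big)\one_{I_1}(\bar R).
$$
For this one,
$$
\la\rho\log\rho\ra\le\lambda_t\sqrt N\cg_2+\sqrt N\big\la g'(\ell^+)\max(\ell-\ell^+,0)\big\ra .
$$
The last integrand vanishes unless $\ell>\ell^+\ge0$. In that case $\sqrt N(\ell-\ell^+)$ is bounded both by $\|y\|_1$ and by $-\log G^y(R(\si,\cdot)\in I_1)$. By (\ref{wab}), the latter is at most $\log2$ outside an event of probability $2e^{-c\sqrt N}$. So the last term is at most $K$. With Step 3 and $G^\chi\le PG$, we conclude that
$$
N\Delta(\mu,G^\chi)\le P\big(N^{1/100}+\cg_1+\cg_2\big).
$$

Insert this and Step 2 in (\ref{main}). The terms in $\cg_1,\cg_2$ are absorbed, and we are left with
$$
\frac d{dt}\be[Fe^{-\Xi}]\ge-(\log N)^KN^{1/100}.
$$
Since $1-t_0=N^{-1/50}$, the proposition follows.
\qed

\subsection{Identification of the limit}

\noindent{\bf Proof of Theorem \ref{tcrit}:} We may assume $1\le\vp\le2$. Let $\mathcal I(\vp)$ be the claimed limit, and let $L_l=V_l+V_0-S$. At $t=t_0$, consider the three bounded variables
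$$
\la\chi(\ell)\ra,\qquad\la\chi_0(\ell)\ra,\qquad\Big\la\vp\prod_{l\le n}\chi(\ell_l)\Big\ra .
$$
Their joint moments are $\nu_{t_0}$-averages over finitely many blocks. By Proposition \ref{pjoint}, they converge jointly in law to $\be_0\chi(L_1)$, $\be_0\chi_0(L_1)$ and $\be_0[\vp\prod_l\chi(L_l)]$. The first limit is positive, since $v_1>0$. By Lemma \ref{ltight}, $\Xi-Q_0/Z^\chi\to0$ in probability. Hence
$$
\lim_N\be[Fe^{-\Xi}]\big|_{t=t_0}=\be\Big[\frac{\be_0[\vp\prod_l\chi(L_l)]}{(\be_0\chi(L_1))^n}\exp\Big(-\frac{\be_0\chi_0(L_1)}{\be_0\chi(L_1)}\Big)\Big].
$$
By dominated convergence this equals $\mathcal I(\vp)+o_\delta(1)$, where $o_\delta(1)\to0$ as $\delta\to0$. Proposition \ref{pmono} now yields, at $t=1$,
\begin{equation}\label{low}
\liminf_N\be[Fe^{-\Xi}]\ge\mathcal I(\vp)-o_\delta(1).
\end{equation}

Take first $\vp=1$. Since $\la\chi_0(\ell)\ra\le\min(\Xi,1)$, we get $\limsup_N\nu_1(\chi_0(\ell))=o_\delta(1)$. By the last assertion of Lemma \ref{lw}, $\limsup_N\nu_1(1-\chi(\ell))=o_\delta(1)$. As $G\ge\la\chi(\ell)\ra G^\chi$, the total variation distance between $G$ and $G^\chi$ is at most $1-\la\chi(\ell)\ra$. For general $\vp$, we may thus let $\delta\to0$ in (\ref{low}) and obtain $\liminf_N\nu(\vp)\ge\mathcal I(\vp)$. The same inequality for $3-\vp$ gives the upper bound.
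\qed

\noindent{\bf Proof of Corollary \ref{cng}:} Let $X$ have the limit law of $X_{1,2}$, and let $\mathcal N$ be the standard Gaussian distribution function. Put $\zeta_s=(S-V_0-s\varrho_0)/\sqrt{v_1}$. Exponential tilting of the Gaussian variables gives
$$
\be e^{sX}=e^{s^2(A^2+2B^2+C^2)/2}\,\Psi(s),\qquad
\Psi(s)=\be\Big[\Big(\frac{\mathcal N(\zeta_s-s\varrho_1/\sqrt{v_1})}{\mathcal N(\zeta_s)}\Big)^2\Big].
$$
Since $\varrho_1>0$, we have $\Psi(s)<1$ for $s>0$ and $\Psi(s)>1$ for $s<0$. If $X$ were Gaussian, $\log\Psi$ would be a polynomial of degree at most two, and hence $\Psi(s)=e^{-as}$ with $a>0$.

If $\varrho_0+\varrho_1\le0$, this is impossible because $\Psi(s)\ge\be\,\mathcal N(\zeta_0)^2$ for $s>0$. Suppose that $\varrho_0+\varrho_1>0$. By log-concavity, $\mathcal N(x-y)/\mathcal N(x)$ increases with $x$ when $y>0$, so it is at most $2\mathcal N(\max(x,0)-y)$. Thus $\Psi(s)\le4\,\be\,\mathcal N(|\zeta_0|-cs)^2\le Ke^{-cs^2}$ for $s>0$, again a contradiction.

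Now suppose that $\sqrt N\nu(x_{1,2}^2)\to0$ along a subsequence. Apply Lemmas \ref{lcav} and \ref{lalg} at $t=1$ to $F=e^{isX_{1,2}}$, and expand $F-F^-$ as in Proposition \ref{pstein}. Locally uniformly in $s$,
$$
\frac d{ds}\nu(e^{isX_{1,2}})=-s(A^2+2B^2+C^2)\,\nu(e^{isX_{1,2}})+O\big(N^{-1/2}+\sqrt N\nu(x_{1,2}^2)\big).
$$
Then $X$ would be Gaussian, which we have just excluded.
\qed

\section{Existence of critical points}

\begin{theorem}\label{texist}
Let $p\ge4$ be even and $h>0$. Suppose that $h$ is small enough in terms of $p$, or that $p$ is large enough in terms of $h$. Then there is a $\beta_c$ such that $(\beta,h)$ is subcritical for $0<\beta<\beta_c$ and critical for $\beta=\beta_c$. For fixed $h$,
$$
\lim_{p\to\infty}\beta_c=2\sqrt{\mathsf s},\qquad\text{where }\ \mathsf s=\log(2\cosh h)-h\tanh h .
$$
\end{theorem}

Since $f(q_1)$ is a smooth function of $\beta$, Theorem \ref{tcrit} then applies to $\beta_N=\beta_c+aN^{-1/2}$ for every real $a$.

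\medskip
\pf The derivative of $x\mapsto\be\tanh^2(h+\sqrt{\xi'(x)}Y)$ is bounded by $\xi''(x)$ in absolute value. Suppose that
\begin{equation}\label{u0}
\xi''(u_0)<1,\qquad\tanh^2h+\xi'(u_0)<u_0 .
\end{equation}
Then (\ref{qq}) has a unique solution $q$ in $[0,u_0]$, which depends smoothly on the parameters. Since $\Gamma'\le1$, we also have $f'>0$ on $(q,u_0]$.

\step1 Consider small $h$. We start with $h=0$ and $q=0$, and regard $f$ as a function on $(0,\infty)$. In terms of $r=\xi'(u)$,
$$
f=c_p\beta^{-2/(p-1)}r^{p/(p-1)}-2\psi(r),
$$
for a constant $c_p>0$. As $2\psi(r)\le\min(r^2/2,r)$, the function $2\psi(r)r^{-p/(p-1)}$ attains its maximum. So there is a $\beta_0$ such that $f>0$ for $\beta<\beta_0$, while at $\beta_0$ we have $f\ge0$ with a zero $u_*=\Gamma(\xi'(u_*))<1$.

Suppose that $f$ had a second positive zero, or that $f''(u_*)=0$. Then $f'$ would have at least four positive zeros, counted with multiplicity. So would $r\mapsto\Gamma(r)^{p-1}-2r/(p\beta_0^2)$. By Rolle's theorem this contradicts Lemma \ref{lapp}. Thus $u_*$ is unique and nondegenerate. Moreover $\partial_\beta f(u_*)=-2\xi(u_*)/\beta_0<0$.

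Choose $u_0<u_*$ such that (\ref{u0}) holds for $\beta\le\beta_0+1$ and small $h$. For small $\beta$ and $h$, (\ref{u0}) even holds with $u_0=1$, and the point is subcritical. In the remaining compact range of $\beta$, the function $f$ is smooth in $(u,\beta,h)$ for $u\in[u_0,1]$. Its nondegenerate minimum $q_1$ near $u_*$ persists for $(\beta,h)$ near $(\beta_0,0)$, and $f(q_1)$ decreases strictly with $\beta$. Away from this minimum, $f$ stays positive for small $h$ and $\beta\le\beta_0+c$. The implicit function theorem now gives $\beta_c$.

\step2 Fix $h$ and let $p\to\infty$. All estimates are uniform in $\beta\le2\sqrt{\mathsf s}+1$. Condition (\ref{u0}) eventually holds for every fixed $u_0\in(\tanh^2h,1)$, and $\gamma\to0$. So any zero $u>q$ of $f'$ satisfies $u=\Gamma(r)=1-o(1)$, where $r=\xi'(u)-\gamma$. This forces $r\to\infty$.

The quantity $1-\Gamma(r)$ is the least mean square error in estimating $\ep$ from $(Y,y)$. Comparing with the sign of $y$ gives $\Gamma'(r)\le1-\Gamma(r)\le2e^{-r/2}$. In particular $(1-u)\xi'(u)\to0$. Also, $r/2-\psi(r)$ is the mutual information of $\ep$ and $y$ given $Y$, and it tends to $\mathsf s$. Therefore
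$$
f(u)=2\mathsf s-\xi(u)+o(1)\qquad\text{at every zero $u>q$ of $f'$}.
$$
Recall that $f'(1)>0$. If $\beta^2\le2\mathsf s$, the point is thus subcritical. If $\beta^2\ge2\mathsf s$, consider the interval $\{u\in[0,1]:\xi(u)\ge\mathsf s/2\}$, whose length is at least $c/p$. On it $r\ge cp$, so $\Gamma(r)=1-O(e^{-cp})$ and $\xi''(u)\Gamma'(r)=o(1)$. Hence $f'$ has exactly one zero $q_1$ there, with $f''(q_1)>0$ and $f(q_1)=2\mathsf s-\beta^2/2+o(1)$. At the other zeros of $f'$ in $(q,1]$ we have $f\ge\mathsf s$. It remains to take for $\beta_c$ the first $\beta$ at which $f(q_1)=0$.
\qed

\section{Appendix}

We prove here the property of the one-site model that was used in Section 6.

\begin{lemma}\label{lapp}
Let $h=q=0$ and $p\ge4$. Then $(\Gamma^{p-1})''$ has at most one zero in $(0,\infty)$, counted with multiplicity.
\end{lemma}

\pf Put $a=-\Gamma''/\Gamma'$ and $\mathcal Q=a\Gamma/\Gamma'$. Then
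$$
(\Gamma^{p-1})''=(p-1)\Gamma^{p-3}\Gamma'^2\,(p-2-\mathcal Q).
$$
It is enough to show that $\mathcal Q'>0$ wherever $\mathcal Q\ge2$. At such a point $a>0$, and
$$
\frac{\mathcal Q'}{\mathcal Q}=\frac{\Gamma'}\Gamma+2a-\frac{\Gamma'''}{a\Gamma'} .
$$
So we need only prove that $\Gamma'''/\Gamma'\le2a^2$.

Let $\varsigma(x)=\cosh^{-2}x$. The generator $\frac12\partial^2+\tanh x\,\partial$ maps $\varsigma^k$ to $2k(k-1)\varsigma^k-k(2k-1)\varsigma^{k+1}$. Let $\be^*$ refer to the density proportional to $e^{-x^2/2r}\cosh^{-3}x$, and let $\mu_k=\be^*\varsigma^k$. Then
$$
a=6\mu_1-4\le2,\qquad\Gamma'''/\Gamma'=16-96\mu_1+90\mu_2 .
$$
We have $\Gamma(r)\le r$ and $\Gamma'\ge(1-\Gamma)^2$. So $r\le1/3$ would give $\mathcal Q\le3/2$, and therefore $r>1/3$. The density of $\be^*$ relative to $N(0,1/6)$ then increases with $|x|$. Since $\tanh^2x\ge x^2-2x^4/3$, we get $1-\mu_1\ge1/9$, that is, $a\le4/3$.

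The logarithmic derivative of the density of $\be^*$ is $-j(x)\tanh x$, where $j(x)=3+x/(r\tanh x)$ increases with $|x|$. Integration by parts gives
$$
\be^*[j\tanh^2]=\mu_1,\qquad\be^*[j\,\varsigma\tanh^2]=3\mu_2-2\mu_1 .
$$
Under the weight $\tanh^2$, the functions $j$ and $\varsigma$ are negatively correlated. Hence $(3\mu_2-2\mu_1)(1-\mu_1)\le\mu_1(\mu_1-\mu_2)$, that is, $\mu_2\le\mu_1(2-\mu_1)/(3-2\mu_1)$. Substituting $\mu_1=(a+4)/6$, we obtain
$$
\frac{\Gamma'''}{\Gamma'}\le\frac{17a^2-4a}{10-2a}.
$$
This is at most $2a^2$, because $4a^2-3a-4\le0$ on $(0,4/3]$.
\qed

\end{document}
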